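# A Short Proof of the Greedy Regret Bound for Stochastic Online Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm OG-UCB of Lin, Li and Chen learns a greedy solution from semi-bandit feedback by running the UCB policy in every greedy phase. Their main theorem bounds its greedy regret by a problem-dependent multiple of $\ln T$, where $T$ is the time horizon. We give a short, self-contained proof of this theorem. The proof needs no sampling threshold and no concentration inequality for the non-greedy arms. Each such arm instead carries a *debt*, which grows in expectation with every play and which the UCB rule keeps small. The same argument lowers the leading constant from $6$ to $3/2$, which is the best possible for this algorithm.

## 1 Introduction

A greedy algorithm builds a solution in phases, each time adding the element of largest marginal reward. When rewards are random and their means are unknown, these choices must be learned through repeated play. Lin, Li and Chen [8] formulated this problem for accessible set systems. They measured a player by the *greedy regret*, the expected loss relative to the offline greedy solution. Their main result [8, Theorem 3.1] is a logarithmic bound on the greedy regret of the algorithm OG-UCB.

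Their proof charges each loss to the first non-greedy choice, and then counts such choices by the classical analysis of UCB [1]. That analysis fixes a threshold beyond which an arm is sufficiently sampled. It shows that any later play requires an overestimate of that arm or an underestimate of the best arm. It then bounds each kind of error by a tail inequality and a union bound.

In this paper we show that the threshold and the overestimates can be left out. Charge a non-greedy arm a fee for each play, equal to the midpoint of its own mean and the greedy arm's mean, and credit it with the reward it produces. Its expected debt is then exactly proportional to its expected number of plays. An arm with a large debt has an index below the greedy arm's mean, so it is played only when the greedy arm is underestimated.

Our contributions are the following: (a) we prove [8, Theorem 3.1] for the same algorithm, under the same assumptions and for every horizon, quoting only Hoeffding's inequality; (b) the proof reduces the leading constant by a factor of four; and (c) we show that the new constant is exact for OG-UCB. The separate results of [8] on OG-LUCB and on lower bounds for arbitrary consistent algorithms are not treated here. The complete proof of the theorem is in Appendix A.

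**Related Work.** The model, the algorithm and the charging of regret to the first non-greedy choice are due to [8]. The simplest earlier proof we know combines that charging with the UCB analysis of Auer, Cesa-Bianchi and Fischer [1], for which see also [2, 11]. We keep one part of that analysis, the count of underestimates of the best arm, in the form presented by Seldin [11]. There are also short analyses of UCB based on one good event [6, 12]. They use concentration for every arm and a fixed confidence level, whereas the confidence level of OG-UCB changes with a random local clock. Sharp leading constants are known for other UCB indices, through finer tail estimates [7, Chapter 8], [9].

Bounding an expected sample size by Wald's identity [13] is a classical method of sequential analysis; see Robbins [10]. The closest instance we know is a technical lemma of Ren and Zhang [9]. They replace a square-root boundary for Brownian motion by a tangent line and then apply Wald's identity. That lemma serves their estimate for the optimal arm, and they handle suboptimal arms by summing Gaussian tails. We apply the tangent directly to the index of a non-greedy arm. The random walk that we call the debt also appears in Fan and Glynn's proof of a central limit theorem for the regret of Thompson sampling [4].

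## 2 Preliminaries

We use the model of [8]. Let $E$ be a finite set, and let $(E,\mathcal F)$ be an *accessible set system*. That is, $\emptyset\in\mathcal F\subseteq 2^E$, and each nonempty $S\in\mathcal F$ has an element $e$ with $S\setminus\{e\}\in\mathcal F$. For $S\in\mathcal F$, write
$$\mathcal N(S):=\{e\in E\setminus S: S\cup\{e\}\in\mathcal F\},$$
and call $S$ *maximal* if $\mathcal N(S)=\emptyset$. A *decision sequence* is a chain $\langle S_0,\dots,S_k\rangle$ in $\mathcal F$ that starts at $\emptyset$ and gains one element per phase. It is *maximal* if $S_k$ is.

The environment draws i.i.d. samples $\omega_1,\omega_2,\dots$. The reward of $S$ at time $t$ is $f_t(S):=f(S,\omega_t)$, where $f$ is bounded, and its mean is $\overline f(S)$. An *arm* is a pair $a=e|S$ with $e\in\mathcal N(S)$. Its marginal reward
$$X_t(a):=f_t(S\cup\{e\})-f_t(S)$$
is assumed to lie in $[0,1]$, and its mean is denoted by $\mu(a)$. The rewards of different arms at the same time may be dependent.

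### 2.1 The Offline Greedy Sequence

For non-maximal $S$, let $g_S^*$ maximize $\mu(e|S)$ over $e\in\mathcal N(S)$. The *greedy sequence* $\sigma^{\mathsf G}=\langle G_0,\dots,G_{m^{\mathsf G}}\rangle$ starts at $\emptyset$ and adds $g^*_{G_i}$ to $G_i$ until it reaches a maximal set. As in [8], this sequence is assumed to be unique.

### 2.2 The Online Game

At time $t$ the player chooses a decision sequence $\sigma^t$, using only past observations and possibly private randomness. In particular, $\omega_t$ is independent of the past and of $\sigma^t$ taken together. The player observes $f_t$ along $\sigma^t$ and gains $f_t(S^t)$, where $S^t$ is the last set of $\sigma^t$. The *greedy regret* is
$$R^{\mathsf G}(T):=T\,\overline f(G_{m^{\mathsf G}})-\sum_{t=1}^T\mathbb E[f_t(S^t)].$$

We say that $S$ is *visited* at time $t$ if it occurs in $\sigma^t$. The arm $e|S$ is *played* at time $t$ if $\sigma^t$ passes from $S$ to $S\cup\{e\}$.

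## 3 Algorithm OG-UCB and Its Greedy Regret

Let $\mathbb I_t(a)$ indicate that $a$ is played at time $t$. Let $N_t(a):=\sum_{i<t}\mathbb I_i(a)$ count its earlier plays, and let $\hat X_t(a)$ be their average marginal reward. For $a=e|S$ with $N_t(a)\ge1$, define the *index*
$$U_t(a):=\hat X_t(a)+\sqrt{\frac{3\ln t'}{2N_t(a)}},\qquad\text{where } t':=1+\sum_{e'\in\mathcal N(S)}N_t(e'|S).\tag{1}$$

> **Algorithm OG-UCB** [8, Algorithm 1 with Subroutine 2]. At each time $t=1,2,\dots$:
>
> 1. Set $S\leftarrow\emptyset$.
> 2. While $S$ is not maximal, choose an arm $e|S$ and set $S\leftarrow S\cup\{e\}$. The chosen arm has $N_t(e|S)=0$ if such an arm exists, and otherwise maximizes $U_t(e|S)$. Ties are broken arbitrarily.
> 3. Play the resulting sequence, and update all of its arms.

The *local clock* $t'$ in (1) equals $u$ at the $u$-th visit to $S$, and it never exceeds $t$.

### 3.1 The Regret Bound

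**Definition 3.1 (Frontier and gaps [8]).** The non-greedy arms on the *decision frontier* are
$$\Gamma_-(\sigma^{\mathsf G}):=\{e|G_i:\ 0\le i<m^{\mathsf G},\ e\in\mathcal N(G_i)\setminus\{g^*_{G_i}\}\}.$$
For such an arm $a=e|S$, the *unit gap* and the *sunk-cost gap* are
$$\Delta(a):=\mu(g_S^*|S)-\mu(a),\qquad \Delta^*(a):=\max\Big\{\overline f(G_{m^{\mathsf G}})-\min_V\overline f(V),\ 0\Big\}.$$
Here $V$ ranges over the last sets of maximal decision sequences that contain $S\cup\{e\}$.

If $S\cup\{e\}$ is itself maximal, then $V=S\cup\{e\}$. This is the reading needed in [8], where $\Delta^*(a)=\Delta(a)$ for one-phase problems. Since the greedy sequence is unique, $0<\Delta(a)\le 1$.

**Theorem 3.1 (Greedy regret bound).** *For every integer $T\ge1$, OG-UCB satisfies both*
$$R^{\mathsf G}(T)\le\sum_{a\in\Gamma_-(\sigma^{\mathsf G})}\Delta^*(a)\left(\frac{3\ln T}{2\Delta(a)^2}+\frac{3}{\Delta(a)}\right)\tag{2}$$
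*and*
$$R^{\mathsf G}(T)\le\sum_{a\in\Gamma_-(\sigma^{\mathsf G})}\Delta^*(a)\left(\frac{6\ln T}{\Delta(a)^2}+\frac{\pi^2}{3}+1\right).\tag{3}$$

Inequality (3) is exactly [8, Theorem 3.1]. For $T\ge2$, inequality (2) implies it term by term.

Our proof drops three parts of the earlier one:

- the sampling threshold, with the split of the plays into those before and after it;
- the lemma that a later play forces one of two estimation errors [8, Lemma C.4];
- the tail bound for the non-greedy arm, with its union bound over times and sample sizes.

One use of the AM–GM inequality and one computation of an expectation replace them. As a result, the bound on the plays of a non-greedy arm (Lemma A.4) uses nothing about that arm's reward distribution except its mean and its nonnegativity. It would hold even if that arm's rewards had infinite variance.

## 4 Lower Bound on the Leading Constant

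The following complement is not needed for Theorem 3.1. It shows that the constant $3/2$ in (2) cannot be reduced, and is proved in Appendix B.

**Proposition 4.1.** *For each $\Delta\in(0,1]$, there is an instance with $\Gamma_-(\sigma^{\mathsf G})=\{a\}$ and $\Delta(a)=\Delta^*(a)=\Delta$ on which OG-UCB, with any deterministic tie-breaking rule, has*
$$R^{\mathsf G}(T)=\Big(\frac32+o(1)\Big)\frac{\Delta^*(a)\ln T}{\Delta(a)^2}\qquad\text{as }T\to\infty.$$

# Appendix

## A Analysis for OG-UCB

Fix $T\ge1$. Appendix A.1 reduces the regret to numbers of plays, as in [8]. Appendix A.2 bounds these numbers, and its Lemma A.4 is the new step.

### A.1 Regret Decomposition

**Lemma A.1.** $R^{\mathsf G}(T)\le\sum_{a\in\Gamma_-(\sigma^{\mathsf G})}\Delta^*(a)\,\mathbb E[N_{T+1}(a)]$.

*Proof.* Both $\sigma^t$ and $\sigma^{\mathsf G}$ are maximal, so either they are equal or there is a first phase in which they choose different arms. In the second case, the arm $a$ played in that phase lies in $\Gamma_-(\sigma^{\mathsf G})$, and $S^t$ is one of the sets $V$ in the definition of $\Delta^*(a)$. In both cases,
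$$\overline f(G_{m^{\mathsf G}})-\overline f(S^t)\le\sum_{a\in\Gamma_-(\sigma^{\mathsf G})}\Delta^*(a)\,\mathbb I_t(a).$$
Since $S^t$ is independent of $\omega_t$, we have $\mathbb E[f_t(S^t)]=\mathbb E[\overline f(S^t)]$. Take expectations and sum over $t\le T$. ∎

### A.2 Proof of Theorem 3.1

**Fact A.2 (Hoeffding [5]).** *If $\overline Y_s$ is the average of $s$ i.i.d. random variables in $[0,1]$ with mean $\mu$, then $\mathbb P[\overline Y_s<\mu-x]\le e^{-2sx^2}$ for all $x\ge0$.*

Fix $a=e|S\in\Gamma_-(\sigma^{\mathsf G})$, and write $g:=g_S^*|S$ and $\Delta:=\Delta(a)$. Call a time $t\le T$ *bad* if $S$ is visited at time $t$, $N_t(g)\ge1$, and $U_t(g)<\mu(g)$. Let $B$ be the number of bad times.

**Lemma A.3.** $\mathbb E[B]\le 1/2$.

*Proof.* Let $Y_1,Y_2,\dots$ list the rewards of the plays of $g$ up to time $T$, followed by $X_{T+1}(g),X_{T+2}(g),\dots$. Whether $X_t(g)$ is the next entry of this list is decided before $\omega_t$ is seen. So each entry, given the earlier entries and its own time, has the law of $X_1(g)$. Thus the $Y_j$ are i.i.d. (this is Doob's optional skipping argument [3]).

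If the $u$-th visit to $S$ is bad, then (1) gives $\overline Y_s<\mu(g)-\sqrt{3\ln u/(2s)}$ for some $1\le s<u$. By Fact A.2, each of these $u-1$ events has probability at most $u^{-3}$. Hence
$$\mathbb E[B]\le\sum_{u\ge2}\frac{u-1}{u^3}\le\sum_{u\ge2}\frac1{u(u+1)}=\frac12.\qquad ∎$$

**Lemma A.4.** $\displaystyle \mathbb E[N_{T+1}(a)]\le\frac{3\ln T}{2\Delta^2}+\frac3\Delta$.

*Proof.* Define the fee $c$, the debt $D_t$ and the debt limit $K$ by
$$c:=\mu(g)-\frac\Delta2,\qquad D_t:=\sum_{i<t}\mathbb I_i(a)\big(c-X_i(a)\big),\qquad K:=\frac{3\ln T}{4\Delta}.$$
Since $\mathbb I_i(a)$ is independent of $X_i(a)$ and $c-\mu(a)=\Delta/2$,
$$\mathbb E[D_{T+1}]=\frac\Delta2\,\mathbb E[N_{T+1}(a)].\tag{4}$$

Suppose that $D_t>K$ at some time $t\le T$. Then $n:=N_t(a)\ge1$ and $\hat X_t(a)=c-D_t/n$. By $t'\le T$ and the AM–GM inequality,
$$U_t(a)\ \le\ c-\frac{D_t}{n}+2\sqrt{\frac\Delta2\cdot\frac Kn}\ \le\ c-\frac{D_t}{n}+\frac\Delta2+\frac Kn\ <\ \mu(g).$$
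If $a$ is played at this time, it is chosen by its index, because $n\ge1$. Then $N_t(g)\ge1$ and $U_t(g)\le U_t(a)<\mu(g)$. So *while its debt exceeds $K$, the arm $a$ is played only at bad times.*

Now take the last $t\le T$ with $D_t\le K$, which exists because $D_1=0$. The arm $a$ is played at most once at time $t$, and at most $B$ times in $(t,T]$. Each play adds at most $c\le1$ to the debt. Therefore
$$D_{T+1}\le K+1+B.$$
By (4) and Lemma A.3, $\mathbb E[N_{T+1}(a)]\le\frac2\Delta\big(K+\frac32\big)$, which is the claim. ∎

*Proof of Theorem 3.1.* Lemmas A.1 and A.4 give (2). For $T\ge2$ we have $\ln T>2/3$. Together with $\Delta(a)\le1$, this gives $3/\Delta(a)\le 9\ln T/(2\Delta(a)^2)$, so (2) implies (3). For $T=1$, inequality (3) follows from Lemma A.1 and $N_2(a)\le1$. ∎

## B Proof of Proposition 4.1

Take $E=\{e_1,e_2\}$ and $\mathcal F=\{\emptyset,\{e_1\},\{e_2\}\}$, with deterministic rewards $f_t(\{e_1\})=\Delta$ and $f_t(\{e_2\})=f_t(\emptyset)=0$. Put $g=e_1|\emptyset$ and $a=e_2|\emptyset$. The run is deterministic, $t'=t$, and $R^{\mathsf G}(T)=\Delta N_{T+1}(a)$.

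Lemma A.4 gives the required upper bound, and in particular $N_{T+1}(a)=O(\ln T)$. For large $T$, let $t\le T$ be the last time at which $g$ is played. Then $t>N_t(g)=T-O(\ln T)$. Thus $g$ is chosen by its index at time $t$, and
$$\sqrt{\frac{3\ln t}{2N_t(a)}}=U_t(a)\le U_t(g)=\Delta+o(1).$$
It follows that $N_{T+1}(a)\ge N_t(a)\ge\big(\tfrac32-o(1)\big)\ln T/\Delta^2$. ∎
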